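# SHARP HIGH PROBABILITY ERROR BOUNDS OF PRECONDITIONED SGD IN UNBOUNDED DOMAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the leading constants in the high probability error of stochastic convex optimization over a possibly unbounded domain. Let the objective be $G$-Lipschitz, the gradient noise be bounded with variance at most $\sigma^2$, and the initial distance to a solution be at most $D$. We prove that, as the number $T$ of oracle calls grows, the dimension-free minimax error at confidence $1-\delta$ is

$$D\sqrt{\frac{G^2+\sigma^2\,[\,2\log(1/\delta)+\mathcal O(\log\log(1/\delta))\,]}{T}}.$$

Thus the cost of optimization and the cost of confidence add, with no cross term. The upper bound is attained by stochastic gradient descent (SGD) with a new matrix preconditioner. No deterministic choice of learning rates, averaging weights or momentum attains it. The additive law extends to noise with any moment of order $q>2$, and it fails at $q=2$.

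## 1 INTRODUCTION

SGD is usually run once, so a useful guarantee must hold for a single run with high probability. For convex Lipschitz problems with gradient noise bounded by $M$, Anonymous (n.d., Theorem 5.4) proved that averaged SGD has error $\mathcal O(\log(1/\delta)/\sqrt T)$ even when the domain is unbounded. With a learning rate tuned to $\delta$, Liu et al. (2023, Theorem 3.1) obtained

$$4\sqrt3\,D\sqrt{\big(G^2+M^2(1+\log(1/\delta))\big)/T},$$

which has the optimal order. What remains is to find the optimal bound itself, and to decide whether SGD reaches it.

Let $\epsilon^*(T,\delta)$ be the minimax error, defined in Section 3. With $\Phi$ the standard normal distribution function, define $z_\delta$ and $s_\delta>1$ by

$$\Phi(-z_\delta)=\delta,\qquad s_\delta-1-\log s_\delta=2\log(1/\delta).$$

Our main result is that, for every $\delta\in(0,1/2)$,

$$G^2+\sigma^2z_\delta^2\ \le\ \liminf_{T\to\infty}\frac{T\epsilon^*(T,\delta)^2}{D^2}\ \le\ \limsup_{T\to\infty}\frac{T\epsilon^*(T,\delta)^2}{D^2}\ \le\ G^2+\sigma^2s_\delta. \tag{1}$$

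As $\delta\to0$, both $z_\delta^2$ and $s_\delta$ equal $2\log(1/\delta)+\mathcal O(\log\log(1/\delta))$. The ratio of the two ends of (1) therefore tends to one, uniformly in $G/\sigma$. To leading order, accuracy $\epsilon$ costs the $G^2D^2/\epsilon^2$ calls needed without noise, plus the $2\sigma^2D^2\log(1/\delta)/\epsilon^2$ calls needed to learn the sign of one mean.

The contributions are the following.

- We give a preconditioned SGD that achieves the upper bound in (1), with an explicit finite-$T$ guarantee (Theorem 5.4). The lower bound holds for all randomized algorithms (Theorem 5.5).
- We show that SGD with any deterministic schedule pays an additional cross term of order $G\sigma\sqrt{\log(1/\delta)}$ (Proposition 4.1). A sharper analysis of such methods therefore cannot give (1).
- We give the corresponding bounds for smooth objectives (Theorem 6.1). We also show that (1) holds under a $q$-th moment assumption for every $q>2$, but not for $q=2$ (Theorems 7.1 and 7.2).

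The preconditioner lengthens the step in directions where the noise has accumulated variance. It shortens the step in directions where the true subgradients have accumulated. Repeating a small fraction of the queries is enough to tell the two apart.

## 2 RELATED WORK

Tail bounds for SGD on bounded domains appear in Nemirovski et al. (2009) and Harvey et al. (2019). Anonymous (n.d.) and Liu et al. (2023) removed the diameter assumption. Later work treats the last iterate (Liu & Zhou, 2024), heavier tails (Eldowa & Paudice, 2024) and directional noise moments (Zhang et al., 2026). These results identify rates up to constant factors.

The closest work on sharp constants is Van Parys (2026), who gives a stochastic subgradient method with an optimal failure exponent. Gösgens & Van Parys (2025) study near-optimal schedules when the errors are adversarial. We claim no novelty for the coefficient of $\log(1/\delta)$ when that term dominates, or for tuning a scalar schedule to the tail. Our subject is the joint dependence on $G^2$ and $\sigma^2\log(1/\delta)$. When both matter, Proposition 4.1 rules out every deterministic schedule. To our knowledge, the additive law (1), this separation and the threshold at $q=2$ are new.

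Several tools are borrowed. Liu et al. (2023) absorb the noise variance through decreasing weights on the distance to the solution, and Lee et al. (2020) use increasing learning rates for a similar purpose in bandits. Adding gradient outer products to the metric, with a log-determinant analysis, comes from the online Newton step (Hazan et al., 2007). Confining the iterates by induction follows Gorbunov et al. (2020). Our lower bounds build on the hard function of Nemirovski & Yudin (1983), randomized as in Woodworth & Srebro (2016), and on the reduction to coin testing (Agarwal et al., 2012).

**Notations.** The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|x\|_A^2=x^\top Ax$. We abbreviate $\ell=\log(1/\delta)$ and $s=s_\delta$. Note that $s\ge3$ when $\delta\le1/2$.

## 3 PRELIMINARIES

The problem is

$$\min_{x\in\mathcal X}f(x),\tag{P}$$

where $f$ is convex and $\mathcal X\subseteq\mathbb R^d$ is closed, convex and possibly unbounded. Let $x^*$ be a solution, $f^*=f(x^*)$, and $D_X=\|x_1-x^*\|$ for the initial point $x_1\in\mathcal X$. Fix a measurable selection $g(x)\in\partial f(x)$. In the $G$-Lipschitz case we assume $\|g(x)\|\le G$ on $\mathcal X$.

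**Assumption 3.1.** *An oracle call at $x\in\mathcal X$ returns $g(x)+\xi$. Conditionally on everything preceding the call,*

$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le\sigma^2,\qquad\|\xi\|\le M,$$

*where $0<\sigma\le M$.*

The noise law may depend on the whole past. Taking $\sigma=M$ gives the bounded noise condition of Anonymous (n.d.).

Call $\epsilon$ *achievable* if, for every $d$, $\mathcal X$ and $x_1$, some randomized algorithm with at most $T$ calls satisfies

$$\Pr[f(x_{\rm out})-f^*>\epsilon]\le\delta$$

for all convex $G$-Lipschitz $f$ with $D_X\le D$ and all oracles satisfying Assumption 3.1. The minimax error $\epsilon^*(T,\delta)$ is the infimum of the achievable values.

## 4 CLASSIC CONVERGENCE ANALYSIS

Write $g_t=g(x_t)$, $\hat g_t=g_t+\xi_t$ and $v_t=x_t-x^*$. Let $\Sigma_t$ be the conditional covariance of $\xi_t$. Convexity gives

$$a_t:=\langle g_t,v_t\rangle\ \ge\ f(x_t)-f^*\ \ge\ 0.\tag{2}$$

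Projected SGD, $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_t\hat g_t)$, satisfies

$$a_t\le\frac{\|v_t\|^2-\|v_{t+1}\|^2}{2\eta_t}+\frac{\eta_t}2\|\hat g_t\|^2-\langle\xi_t,v_t\rangle .$$

The last term has conditional variance $v_t^\top\Sigma_tv_t$. The usual argument bounds this by $\sigma^2\|v_t\|^2$ and absorbs it into the telescoping terms. This charges every direction the full variance, although $\operatorname{tr}\Sigma_t\le\sigma^2$. The next result shows that the resulting loss is real.

Call a method *linear* if, on $\mathcal X=\mathbb R^d$, its output is $x_1-\sum_{t\le T}c_t\hat g_t$ with deterministic $c_t\ge0$. The coefficients may depend on all the parameters, including $\delta$, and the query points are arbitrary. This covers SGD with any deterministic learning rates, averaging weights and nonnegative momentum.

**Proposition 4.1.** *Let $\epsilon^{\rm lin}(T,\delta)$ be the minimax error of linear methods on $\mathcal X=\mathbb R^d$, in the worst case over $d$. If $z_\delta>3/2$, then*

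$$\liminf_{T\to\infty}\frac{T\epsilon^{\rm lin}(T,\delta)^2}{D^2}\ \ge\ \Big(G+\frac\sigma2\big(z_\delta-\tfrac32\big)\Big)^2 .$$

**Remark 4.1.** For $G=2\sigma z_\delta$ and $\delta\to0$, this is asymptotically $5/4$ times the upper bound in (1). Moreover, the excess over the noiseless value $G^2$ is at least $G\sigma(z_\delta-3/2)$ for linear methods, against at most $\sigma^2s_\delta$ in (1). The ratio of these two excesses is unbounded as $G/\sigma$ grows.

## 5 HIGH PROBABILITY ERROR BOUND FOR CONVEX AND LIPSCHITZ FUNCTIONS

In this section $f$ is convex and $G$-Lipschitz, and Assumption 3.1 holds. Proofs are in the Appendix. Fix $\delta\in(0,1/2]$, a tolerance $\alpha\in(0,1/8]$ and a distance estimate $D>0$. The algorithm does not require $D\ge D_X$. Set

$$H=\sqrt{G^2+\sigma^2s},\quad n=\Big\lfloor\frac T{1+2\alpha}\Big\rfloor,\quad\mu=\frac{H\sqrt n}D,\quad w=\frac{(1-1/s)\mu}{\sigma^2n},\quad\kappa=\frac w\alpha.\tag{3}$$

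**Algorithm 1** Preconditioned SGD

> **Input:** budget $T$, initial point $x_1$, parameters (3).
>
> Set $A_0=(1+\alpha)\mu I$. For $t=1,\dots,n$:
>
> 1. Call the oracle at $x_t$ to obtain $\hat g_t$.
> 2. Draw a fresh $b_t\sim\mathrm{Bernoulli}(\alpha)$. If $b_t=0$, set $Q_t=0$. If $b_t=1$, call the oracle at $x_t$ again to obtain $\hat g_t'$, and set $Q_t=(\hat g_t\hat g_t'^\top+\hat g_t'\hat g_t^\top)/(2\alpha)$.
> 3. Set $A_t=A_{t-1}+\kappa Q_t-w(\hat g_t\hat g_t^\top-Q_t)$.
> 4. Set $x_{t+1}=\arg\min_{x\in\mathcal X}\{\langle\hat g_t,x\rangle+\frac12\|x-x_t\|_{A_t}^2\}$.
>
> **Output:** $x_{\rm out}=\frac1n\sum_{t\le n}x_t$. If some $A_t$ is not positive definite, or a $(T+1)$-th call would be needed, stop and output $x_1$.

We analyze the run without the stopping rule. In that run, calls beyond the budget are answered exactly, and $x_{t+1}=x_t$ if $A_t$ is not positive definite. On the event constructed below, the stopping rule is never triggered.

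Let $\mathbb E_{t-1}$ denote expectation given everything before iteration $t$. The second noise is centered given the first noise and $b_t$, so $\mathbb E_{t-1}Q_t=g_tg_t^\top$. Also $\mathbb E_{t-1}\hat g_t\hat g_t^\top=g_tg_t^\top+\Sigma_t$. Hence

$$A_t-A_{t-1}=\kappa g_tg_t^\top-w\Sigma_t+\Delta_t,\qquad\mathbb E_{t-1}\Delta_t=0.\tag{4}$$

We compare $A_t$ with the predictable matrix

$$P_t:=\mu I+\kappa\sum_{i\le t}g_ig_i^\top-w\sum_{i\le t}\Sigma_i\ \succeq\ (\mu-w\sigma^2t)I\ \succeq\ \frac\mu sI.\tag{5}$$

The first lemma shows that the metric supplies the exact variance term needed to control the noise.

**Lemma 5.1.** *If $A_1,\dots,A_t$ are positive definite, then*

$$\begin{aligned}\frac12\|v_{t+1}\|_{A_t}^2+\sum_{i\le t}\Big(a_i-\frac\kappa2a_i^2\Big)\le{}&\frac{(1+\alpha)\mu D_X^2}2+\sum_{i\le t}\Big(-\langle\xi_i,v_i\rangle-\frac w2v_i^\top\Sigma_iv_i\Big)\\&+\frac12\sum_{i\le t}v_i^\top\Delta_iv_i+\frac12\sum_{i\le t}\|\hat g_i\|_{A_i^{-1}}^2 .\end{aligned}$$

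Subtracting the covariance can lengthen a step by a factor of $s$. The next lemma is the key point. Despite these long steps, $G^2$ is charged only at the rate $1/\mu$.

**Lemma 5.2.** *Almost surely,*

$$W:=\sum_{t\le n}\mathbb E_{t-1}\|\hat g_t\|_{P_t^{-1}}^2\ \le\ \frac{nG^2}\mu+\frac{(1+\alpha)\log s}w+\frac{\sigma^2s}\mu .$$

To handle the unbounded domain, define

$$V=\frac{\mu(D^2+D_X^2)}2,\qquad R^2=\frac{4sV}\mu=2s(D^2+D_X^2),\qquad\bar v_t=v_t\mathbf 1\{\|v_t\|\le R\}.$$

**Proposition 5.3.** *Suppose that*

$$T\ \ge\ \frac{64s^2}{\alpha^6}\Big(\frac{G+M}\sigma\Big)^4\Big(\log\frac8{\alpha\delta}+\frac{D_X^2}{D^2}\Big).\tag{6}$$

*With probability at least $1-\delta$, the following hold for all $t\le n$:*

- (E1) $\sum_{i\le t}\big(-\langle\xi_i,\bar v_i\rangle-\frac w2\bar v_i^\top\Sigma_i\bar v_i\big)\le\ell/w+3\alpha V$;
- (E2) $\|\sum_{i\le t}\Delta_i\|_F\le\alpha\mu$;
- (E3) $\sum_{i\le t}\bar v_i^\top\Delta_i\bar v_i\le4\alpha V$;
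- (E4) $\sum_{i\le t}\big(\|\hat g_i\|_{P_i^{-1}}^2-\mathbb E_{i-1}\|\hat g_i\|_{P_i^{-1}}^2\big)\le2\alpha V$;
- (E5) $\sum_{i\le n}b_i\le2\alpha n$.

An induction shows that $\bar v_t=v_t$ on this event, and gives the main theorem.

**Theorem 5.4.** *Suppose that $f$ is convex and $G$-Lipschitz, and that Assumption 3.1 and (6) hold. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$f(x_{\rm out})-f^*\ \le\ (1+15\alpha)\,\frac{D^2+D_X^2}{2D}\sqrt{\frac{G^2+\sigma^2s_\delta}T}$$

*and $\max_{t\le n}\|x_t-x^*\|\le R$.*

If $D_X\le D$, then $(D^2+D_X^2)/(2D)\le D$. Since $\alpha$ is arbitrary, the upper bound in (1) follows. The next theorem is the lower bound.

**Theorem 5.5.** *For every $\delta\in(0,1/2)$,*

$$\liminf_{T\to\infty}T\epsilon^*(T,\delta)^2/D^2\ \ge\ G^2+\sigma^2z_\delta^2 .$$

*This holds already for unconstrained problems with $\|\xi\|\le\sigma$.*

**Remark 5.1.** Like the tuned method of Liu et al. (2023), and unlike that of Anonymous (n.d.), Algorithm 1 uses $\delta$, $G$ and a distance estimate. It does not use $M$, which enters only through (6). It also maintains a $d\times d$ matrix, and the threshold (6) is large. Theorem 5.4 is a statement about oracle complexity, not running time.

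## 6 HIGH PROBABILITY ERROR BOUND FOR CONVEX AND SMOOTH FUNCTIONS

For smooth objectives, the descent inequality removes the gradient term from the recursion. A scalar version of the metric is then enough, and no threshold on $T$ is needed.

**Theorem 6.1.** *Suppose that $f$ is convex and $L$-smooth, and that Assumption 3.1 holds with $\sigma=M$. For $D>0$ and $\delta\in(0,1/2)$, run $T$ steps of projected SGD with*

$$\frac1{\eta_t}=L+\frac{M\sqrt{sT}}D\Big(1-\Big(1-\frac1s\Big)\frac{t-1}T\Big),$$

*and output $x_{\rm out}=\frac1T\sum_{t\le T}x_{t+1}$. With probability at least $1-\delta$,*

$$f(x_{\rm out})-f^*\le\Big(1+\frac1T\Big)\frac{D^2+D_X^2}{2D}\,M\sqrt{\frac{s_\delta}T}+\frac{LD_X^2}{2T}.$$

*Conversely, the minimax error over this class with $D_X\le D$ is at least $(1-o(1))DMz_\delta/\sqrt T$ as $T\to\infty$.*

Thus smooth problems obey (1) with the term $G^2$ deleted.

## 7 EXTENSIONS

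We return to Lipschitz objectives and ask how many noise moments the additive law needs.

### 7.1 Noise with more than two moments

**Theorem 7.1.** *In Assumption 3.1, replace $\|\xi\|\le M$ by the conditional bound $\mathbb E\|\xi\|^q\le M^q$ for some $q>2$. If $D_X\le D$, the conclusion of Theorem 5.4 holds for all $T\ge T_0(\alpha,\delta,q,G/\sigma,M/\sigma)$. Consequently, (1) holds for this noise class.*

The algorithm is unchanged. In particular, it does not clip gradients.

### 7.2 Noise with finite variance only

**Theorem 7.2.** *Delete the condition $\|\xi\|\le M$ from Assumption 3.1. If $\sigma^2\ell\le2G^2$, the minimax error of the resulting class satisfies*

$$\liminf_{T\to\infty}T\epsilon^*(T,\delta)^2/D^2\ \ge\ G^2+G\sigma\sqrt{\ell/2}.$$

For large $G/\sigma$ this exceeds $G^2+\sigma^2s_\delta$, so every algorithm pays a cross term. With only two moments, the variance can be carried by events that never occur during the run, and then its direction cannot be learned.

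## 8 CONCLUSION

For convex Lipschitz problems on arbitrary closed convex domains, the noiseless complexity and the complexity of a single sign test add to leading order. Reaching this sum requires going beyond deterministic learning rates. Two questions remain. The ends of (1) differ by $\mathcal O(\sigma^2\log\log(1/\delta))$, so the exact value at a fixed $\delta$ is open. It is also open whether a preconditioner with $\mathcal O(d)$ memory suffices.

## REFERENCES

A. Agarwal, P. Bartlett, P. Ravikumar, and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

Anonymous. High probability error bounds of SGD in unbounded domain. Manuscript, n.d.

K. Eldowa and A. Paudice. General tail bounds for non-smooth stochastic mirror descent. In *AISTATS*, 2024.

D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

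E. Gorbunov, M. Danilova, and A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. In *NeurIPS*, 2020.

M. Gösgens and B. Van Parys. Subgradient methods for nonsmooth convex functions with adversarial errors. arXiv:2510.03072, 2025.

N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. In *NeurIPS*, 2020.

Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. High probability convergence of stochastic gradient methods. arXiv:2302.14843, 2023.

Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In *ICLR*, 2024.

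A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

B. Van Parys. A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260, 2026.

# APPENDIX

## A FACTS AND LEMMAS

**Lemma A.1** (Pinelis, 1994, Theorem 3.5). *If $d_1,\dots,d_n$ are martingale differences in a Hilbert space with $\|d_t\|\le c$, then for $\Lambda>0$,*

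$$\Pr\Big[\max_{t\le n}\Big\|\sum_{i\le t}d_i\Big\|>c\sqrt{2n\Lambda}\Big]\le2e^{-\Lambda}.$$

**Lemma A.2** (a form of Freedman, 1975). *Let $Y_t\le c$ be adapted, with $c>0$, $\mathbb E_{t-1}Y_t\le0$ and $\mathbb E_{t-1}Y_t^2\le\nu_t$ for predictable $\nu_t$. For $w,y>0$,*

$$\Pr\Big[\exists t:\ \sum_{i\le t}\big(Y_i-\tfrac w2\nu_i\big)>\big(\tfrac1w+\tfrac c3\big)y\Big]\le e^{-y}.$$

*Proof.* Let $\theta=(1/w+c/3)^{-1}$, so that $1-\theta c/3=\theta/w$. For $x\le\theta c<3$ we have $e^x\le1+x+x^2/(2(1-\theta c/3))$. Hence $\mathbb E_{t-1}e^{\theta Y_t}\le e^{\theta w\nu_t/2}$. Apply the maximal inequality for nonnegative supermartingales. □

The next two lemmas are versions of the classical constructions cited in Section 2.

Let $N\ge T+1$, and split $\mathbb R^{mN}$ into $N$ blocks of size $m$. Let $u_i$ be supported on block $i$, with independent uniform entries $\pm m^{-1/2}$. These vectors are independent and orthonormal. Let $p_i$ be a fixed linear combination of $u_i,\dots,u_N$ with $\|p_i\|\le G_0$. For $0<r\le G_0D$ and $\tau=G_0D/T^2$, define

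$$h(x)=\max\Big\{-r,\ \ G_0(\|x\|-2D),\ \ \max_{i\le N}\big(\langle p_i,x\rangle-i\tau\big)\Big\}.\tag{7}$$

This function is convex and $G_0$-Lipschitz. Any $x$ with $\|x\|\le D$ and $\langle p_i,x\rangle\le-r$ for all $i$ minimizes it, with value $-r$.

The *label* of $x$ is the first of the $N+2$ pieces that attains the maximum. We select the gradient of that piece as the subgradient. This is well defined because the norm piece is active only if $\|x\|\ge D$. The *label oracle* returns the label and, if it is linear piece $i$, also the vector $u_i$.

**Lemma A.3.** *There is $m$, depending only on $T$ and $N$, such that every algorithm making $T$ calls to the label oracle has $h(x_{\rm out})\ge-(N+1)\tau$ with probability at least $1-1/T$.*

*Proof.* Condition on the algorithm's randomness, and regard the output as point $T+1$. Call a label sequence *regular* if, for every $k$, its $k$-th entry is not a linear piece of index greater than $k$.

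For each $t\le T+1$ and each regular sequence of length $t-1$, consider the $t$-th point $x$ that the algorithm would produce after those answers. It is a function of $u_1,\dots,u_{t-1}$. For $j\ge t$, the conditional second moment of $\langle p_j,x\rangle$ is therefore at most $G_0^2\|x\|^2/m$. The number of such pairs $(x,j)$ does not depend on $m$. By Chebyshev's inequality and a union bound, for large $m$ they all satisfy

$$|\langle p_j,x\rangle|\le\frac{G_0\|x\|}{10T^2}=\frac{\tau\|x\|}{10D}$$

with probability at least $1-1/T$.

On this event, suppose the first $t-1$ actual labels are regular, and let $x$ be the $t$-th point.

- If $\|x\|\le4D$, then $|\langle p_j,x\rangle|\le0.4\tau$ for $j\ge t$. Piece $t$ then strictly exceeds every later piece, and is at least $-(t+1)\tau$.
- If $\|x\|>4D$, the norm piece exceeds $G_0\|x\|/2$. It is therefore positive and exceeds every piece $j\ge t$.

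By induction all labels are regular. The case $t=T+1$ gives the claim. □

Now fix $z,L,D_0>0$, and let $T$ be large enough that $\beta=\sigma z/\sqrt T\le\sigma/2$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(y)=\max\{-\beta,\min\{\beta,Ly\}\}$. It is convex, nonnegative, $\beta$-Lipschitz and $L$-smooth, and $\varphi(y)\ge\beta|y|-\beta^2/(2L)$.

Let $\theta$ be a uniform sign. At the query $y$, the *sign oracle* returns a value in $\{\pm(\sigma-\beta)\}$ with mean $\varphi'(y-\theta D_0)$. Its noise is at most $\sigma$ in absolute value.

**Lemma A.4.** *Uniformly over algorithms making $T$ calls to the sign oracle,*

$$\Pr\big[\varphi(y_{\rm out}-\theta D_0)\ge\beta D_0-\beta^2/(2L)\big]\ge\Phi(-z)-o(1).$$

*Proof.* Take $T$ coins with values $\pm(\sigma-\beta)$ and mean $-\theta\beta$, independent given $\theta$. Since $\varphi'$ is nondecreasing and bounded by $\beta$ in absolute value, we can write $\varphi'(y-\theta D_0)=(1-\rho)c-\rho\theta\beta$, where $\rho\in[0,1]$ and $|c|\le\beta$ depend only on $y$.

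The oracle can thus be simulated without knowing $\theta$. With probability $\rho$ return the next coin, and otherwise return a fresh value in $\{\pm(\sigma-\beta)\}$ with mean $c$. So $\Pr[\theta y_{\rm out}\le0]$ is at least the Bayes error for testing $\theta$ from the coins. The Bayes test uses the sign of their sum, and its error tends to $\Phi(-z)$ by the central limit theorem. Finally, $\theta y_{\rm out}\le0$ implies $|y_{\rm out}-\theta D_0|\ge D_0$. □

## B PROOF FOR SECTION 4

*Proof of Proposition 4.1.* Fix $0<z<z_\delta-3/2$ and take $T$ large. Let $d=T+1$, $x_1=0$ and $u=(1,\dots,1)/\sqrt d$. Put $\beta_0=\sigma z/\sqrt T$, $G'=G-\beta_0$ and $k=G'/\sqrt d$. With $e_i$ the coordinate vectors, define for $\beta\in\{0,\beta_0\}$

$$f_\beta(x)=\max\Big\{-(k+\beta)D,\ \max_{i\le d}\langle-G'e_i-\beta u,x\rangle\Big\}.$$

This function is convex, $G$-Lipschitz and minimized at $Du$. The oracle returns the gradient of the first active piece plus $\sigma\omega_tu$, where the $\omega_t$ are independent uniform signs. For some $\chi_t\in\{0,1\}$ and indices $i_t$,

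$$x_{\rm out}=G'\sum_tc_t\chi_te_{i_t}+yu,\qquad y=\sum_tc_t(\beta\chi_t-\sigma\omega_t).$$

Let $C=\sum_tc_t$. Some index differs from every $i_t$, and its piece gives

$$f_\beta(x_{\rm out})-f_\beta^*\ge(k+\beta)(D-y)-\beta kC.$$

Let $U=\sum_tc_t(\omega_t-z/\sqrt T)$. On $\{U\ge0\}$ we have $y\le(\beta-\beta_0)C$. The error is then at least $kD+\beta_0kC$ for $\beta=0$, and at least $(k+\beta_0)D-\beta_0kC$ for $\beta=\beta_0$. These two numbers are deterministic. Hence for one of the two functions, the error on $\{U\ge0\}$ is at least their average,

$$(k+\beta_0/2)D=(G+\sigma z/2+o(1))D/\sqrt T.$$

It remains to show that $\Pr[U\ge0]>\delta$. This is trivial if $C=0$. Otherwise, let $\widetilde\Pr$ make the signs independent with mean $z/\sqrt T$. Then $U$ is centered. For large $T$ each sign has kurtosis at most $3$, so $\widetilde{\mathbb E}U^4\le3(\widetilde{\mathbb E}U^2)^2$. The Hölder and Cauchy–Schwarz inequalities give

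$$\sqrt{\widetilde{\mathbb E}U^2/3}\ \le\ \widetilde{\mathbb E}|U|=2\widetilde{\mathbb E}U_+\ \le\ 2\sqrt{\widetilde{\mathbb E}U^2\cdot\widetilde\Pr[U\ge0]}.$$

So $\widetilde\Pr[U\ge0]\ge1/12$.

Let $F=\{\sum_t\omega_t\ge(z+3/2)\sqrt T\}$. Then $\widetilde\Pr[F]\to\Phi(-3/2)<1/12$. The density $d\Pr/d\widetilde\Pr$ is decreasing in $\sum_t\omega_t$. For large $T$, the Neyman–Pearson lemma therefore gives $\Pr[U\ge0]\ge\Pr[F]$, and $\Pr[F]\to\Phi(-z-3/2)>\delta$. Let $z\uparrow z_\delta-3/2$. □

## C PROOFS FOR SECTION 5

*Proof of Lemma 5.1.* The point $x_{i+1}$ is the projection of $x_i-A_i^{-1}\hat g_i$ onto $\mathcal X$ in the norm $\|\cdot\|_{A_i}$. Therefore

$$\tfrac12\|v_{i+1}\|_{A_i}^2\le\tfrac12\|v_i\|_{A_i}^2-a_i-\langle\xi_i,v_i\rangle+\tfrac12\|\hat g_i\|_{A_i^{-1}}^2 .$$

By (4),

$$\|v_i\|_{A_i}^2=\|v_i\|_{A_{i-1}}^2+\kappa a_i^2-wv_i^\top\Sigma_iv_i+v_i^\top\Delta_iv_i .$$

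Substitute and sum over $i\le t$. □

*Proof of Lemma 5.2.* Since $P_t$ is predictable,

$$\mathbb E_{t-1}\|\hat g_t\|_{P_t^{-1}}^2=\|g_t\|_{P_t^{-1}}^2+\operatorname{tr}(P_t^{-1}\Sigma_t).$$

For the trace terms, use (5) and compare the first $n-1$ terms with an integral:

$$\sum_{t\le n}\operatorname{tr}(P_t^{-1}\Sigma_t)\le\sum_{t\le n}\frac{\sigma^2}{\mu-w\sigma^2t}\le\frac{\log s}w+\frac{\sigma^2s}\mu .$$

For the gradient terms we argue pathwise. Let $S=\sum_{t\le n}\Sigma_t$ and

$$C_t=\mu I-wS+\kappa\sum_{i\le t}g_ig_i^\top .$$

Then $0\prec C_t\preceq P_t$. The matrix determinant lemma gives

$$\kappa\|g_t\|_{C_t^{-1}}^2=1-\frac{\det C_{t-1}}{\det C_t}\le\log\frac{\det C_t}{\det C_{t-1}}.$$

Summing,

$$\kappa\sum_{t\le n}\|g_t\|_{P_t^{-1}}^2\le\log\det(C_n/\mu)-\log\det(C_0/\mu).$$

The first term is at most $\operatorname{tr}(C_n/\mu-I)\le\kappa nG^2/\mu$. The eigenvalues $\lambda_j$ of $wS/\mu$ are nonnegative and sum to at most $1-1/s$. Hence

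$$\det(C_0/\mu)=\prod_j(1-\lambda_j)\ge1-\sum_j\lambda_j\ge1/s.$$

It follows that $\sum_t\|g_t\|_{P_t^{-1}}^2\le nG^2/\mu+(\log s)/\kappa$. Add the two bounds and use $1/\kappa=\alpha/w$. □

*Proof of Proposition 5.3.* Put $B=G+M$ and $\Lambda=\log(8/(\alpha\delta))\ge1$. Since $n\ge T/2$, condition (6) gives

$$\sqrt n\ \ge\ 4\sqrt2\,\alpha^{-3}(B/\sigma)^2\,s\,\sqrt{\Lambda+D_X^2/D^2}.\tag{8}$$

The definitions give

$$2V\ge\mu D^2=\frac{nH^2}\mu\ge\frac{n\sigma^2s}\mu=\frac{s-1}w,\qquad V=\frac{\mu R^2}{4s}\ge\frac{R\sigma\sqrt{2n}}4.\tag{9}$$

The last inequality uses $R\ge D\sqrt{2s}$ and $\mu D\ge\sigma\sqrt{sn}$.

*(E1).* Apply Lemma A.2 with $Y_t=-\langle\xi_t,\bar v_t\rangle$, $\nu_t=\bar v_t^\top\Sigma_t\bar v_t$, $c=MR$ and $y=\ell+2\alpha$. The failure probability is at most $\delta e^{-2\alpha}\le(1-\alpha)\delta$. Since $y\le s/2$, the resulting bound is at most

$$\ell/w+2\alpha/w+MRs/6 .$$

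By (9) and $s\ge3$, we have $1/w\le V$. By (8) and (9), we have $MRs/6\le\alpha V$.

*(E2) and (E3).* We have

$$\|A_t-A_{t-1}\|_F\le(\kappa+w)B^2/\alpha+wB^2\le2wB^2/\alpha^2 .$$

Centering at most doubles this bound, so $\|\Delta_t\|_F\le c_0:=4\mu B^2/(\alpha^2\sigma^2n)$. By (8), $c_0\sqrt{2n\Lambda}\le\alpha\mu/s$. Lemma A.1 now gives (E2). Applied to the martingale differences $\bar v_t^\top\Delta_t\bar v_t$, which are bounded by $c_0R^2$, it gives the bound $\alpha\mu R^2/s=4\alpha V$ in (E3).

*(E4).* By (5), the increments are bounded by $sB^2/\mu$. By (8) and (9),

$$(sB^2/\mu)\sqrt{2n\Lambda}\le\alpha n\sigma^2s/\mu\le2\alpha V,$$

so Lemma A.1 applies.

*(E5).* By Hoeffding's inequality, the failure probability is at most $e^{-2\alpha^2n}\le e^{-\Lambda}$.

Each of (E2)–(E5) fails with probability at most $2e^{-\Lambda}=\alpha\delta/4$. The total failure probability is at most $\delta$. □

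*Proof of Theorem 5.4.* Work on the event of Proposition 5.3. By (4) and (E2),

$$A_t=P_t+\alpha\mu I+\sum_{i\le t}\Delta_i\ \succeq\ P_t\ \succeq\ (\mu/s)I .$$

By (E5), at most $(1+2\alpha)n\le T$ calls are made. So the stopping rule is not triggered.

We record two facts. First, $2\ell+\log s=s-1$ gives

$$\frac{nG^2}\mu+\frac{2\ell+\log s}w=\frac{n(G^2+\sigma^2s)}\mu=\mu D^2.\tag{10}$$

Second, $\kappa\le H/(\alpha\sigma^2D\sqrt n)$ and $H\le B\sqrt s$, so (8) gives

$$\frac{\kappa GR}2\le\frac{B^2s\sqrt{2(1+D_X^2/D^2)}}{2\alpha\sigma^2\sqrt n}\le\alpha.\tag{11}$$

We prove $\|v_t\|\le R$ by induction. It holds for $t=1$. Suppose it holds for all $i\le t$. Then $\bar v_i=v_i$ and $0\le a_i\le GR$, so (11) gives $a_i-\kappa a_i^2/2\ge(1-\alpha)a_i$. Therefore

$$\begin{aligned}\frac\mu{2s}\|v_{t+1}\|^2+(1-\alpha)\sum_{i\le t}a_i&\overset{\rm(i)}\le\frac{(1+\alpha)\mu D_X^2}2+\frac\ell w+\frac W2+6\alpha V\\&\overset{\rm(ii)}\le(1+\alpha)V+\frac{\sigma^2s}{2\mu}+6\alpha V\\&\overset{\rm(iii)}\le(1+8\alpha)V.\end{aligned}\tag{12}$$

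Here (i) uses Lemma 5.1, $A_i\succeq P_i$, (E1), (E3) and (E4). Step (ii) uses Lemma 5.2 and (10). Step (iii) uses $\sigma^2s/(2\mu)\le V/n\le\alpha V$, which follows from (9).

Since $1+8\alpha\le2$, inequality (12) gives $\|v_{t+1}\|^2\le4sV/\mu=R^2$. This closes the induction.

Now take $t=n$ in (12). By (2) and Jensen's inequality,

$$f(x_{\rm out})-f^*\le\frac{1+8\alpha}{1-\alpha}\cdot\frac Vn=\frac{1+8\alpha}{1-\alpha}\cdot\frac{D^2+D_X^2}{2D}\cdot\frac H{\sqrt n}.$$

Finally, $T\le(n+1)(1+2\alpha)\le n(1+2\alpha)^2$, and $(1+8\alpha)(1+2\alpha)/(1-\alpha)\le1+15\alpha$ for $\alpha\le1/8$. □

*Proof of Theorem 5.5.* Fix $z\in(0,z_\delta)$ and take $T$ large. Put $\beta=\sigma z/\sqrt T$, $G_0=\sqrt{G^2-\beta^2}$, $N=T+1$ and

$$(D_1,D_2)=\frac{D\,(G,\sigma z)}{\sqrt{G^2+\sigma^2z^2}} .$$

Define $h$ by (7) with $p_i=G_0u_i$ and $r=G_0D_1/\sqrt N$. Take $\varphi$ from Appendix A with $L=1$, and let

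$$f(x,y)=h(x)+\varphi(y-\theta D_2).$$

This function is convex and $G$-Lipschitz. It is minimized at $(-D_1N^{-1/2}\sum_iu_i,\ \theta D_2)$, at distance $D$ from the initial point $0$. The oracle returns the selected subgradient of $h$ together with the answer of the sign oracle. Its noise has norm at most $\sigma$.

Fix any algorithm. The subgradient of $h$ can be computed from the label oracle, so Lemma A.3 applies with the $y$-part treated as internal randomness. Lemma A.4 applies with the $x$-part treated as internal randomness. Both conclusions hold together with probability at least $\Phi(-z)-o(1)-1/T$, which exceeds $\delta$ for large $T$. In that case the error is at least

$$r-(N+1)\tau+\beta D_2-\frac{\beta^2}2=\frac{D\sqrt{G^2+\sigma^2z^2}-o(1)}{\sqrt T}.$$

By averaging, some fixed $(u_1,\dots,u_N,\theta)$ gives this error with probability greater than $\delta$. Let $z\uparrow z_\delta$. □

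## D PROOF FOR SECTION 6

*Proof of Theorem 6.1.* In this proof let $\mu=M\sqrt{sT}/D$, $w=(1-1/s)\mu/(M^2T)$ and $\mu_t=\mu-(t-1)wM^2$. Then $1/\eta_t=L+\mu_t$. Write $d_t=x_{t+1}-x_t$. Smoothness, convexity and the optimality condition of the projection give

$$f(x_{t+1})-f^*\le\langle g_t,v_{t+1}\rangle+\frac L2\|d_t\|^2,\qquad\langle\hat g_t,v_{t+1}\rangle\le\frac{\|v_t\|^2-\|v_{t+1}\|^2-\|d_t\|^2}{2\eta_t}.$$

Since $-\langle\xi_t,d_t\rangle-\mu_t\|d_t\|^2/2\le M^2/(2\mu_t)$, we obtain

$$f(x_{t+1})-f^*\le\frac{L+\mu_t}2\big(\|v_t\|^2-\|v_{t+1}\|^2\big)-\langle\xi_t,v_t\rangle+\frac{M^2}{2\mu_t}.$$

Sum over $t$, using $\mu_{t-1}-\mu_t=wM^2$ and the integral bound $\sum_{t\le T}M^2/\mu_t\le(\log s)/w$:

$$\sum_{t\le T}\big(f(x_{t+1})-f^*\big)\le\frac{(L+\mu_0)D_X^2}2+\frac{\log s}{2w}+Z,\qquad Z=\sum_{t\le T}\Big(-\langle\xi_t,v_t\rangle-\frac{wM^2}2\|v_t\|^2\Big).$$

Hoeffding's lemma gives $\mathbb Ee^{wZ}\le1$, so $Z\le\ell/w$ with probability at least $1-\delta$. Also $(2\ell+\log s)/w=\mu D^2$ and $\mu_0\le(1+1/T)\mu$. Divide by $T$ and apply Jensen's inequality to get the upper bound.

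For the lower bound, apply Lemma A.4 to $f(y)=\varphi(y-\theta D)$ on $\mathbb R$, with initial point $0$ and $\sigma=M$. Then let $z\uparrow z_\delta$. □

## E PROOFS FOR SECTION 7

*Proof of Theorem 7.1.* We may assume $q\le4$, and we take $T$ large enough that (6) holds. The almost sure noise bound was used only in Proposition 5.3, so it suffices to reprove that proposition for large $n$. Constants below depend only on $\alpha,\delta,q,G/\sigma,M/\sigma$.

The variables $\|\hat g_t\|^2$ and $b_t\|\hat g_t\|\|\hat g_t'\|$ have $L^{q/2}$ norm at most $B^2$. Hence the increments in (E2), (E3) and (E4) have $L^{q/2}$ norms at most $c_0$, $c_0R^2$ and $2sB^2/\mu$, respectively. By (9), each of these is $\mathcal O(1/n)$ times the corresponding threshold.

Divide each martingale by its threshold, and call the increments $d_t$. Since $1<q/2\le2$, the Burkholder–Davis–Gundy inequality in Hilbert space gives

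$$\mathbb E\max_{t\le n}\Big\|\sum_{i\le t}d_i\Big\|^{q/2}\le C_q\,\mathbb E\Big(\sum_t\|d_t\|^2\Big)^{q/4}\le C_q\sum_t\mathbb E\|d_t\|^{q/2}=\mathcal O(n^{1-q/2}).$$

So (E2)–(E4) fail with probability $o(1)$, as does (E5).

For (E1), fix $\gamma\in(1/q,1/2)$ and put $c=MRn^\gamma$. Apply Lemma A.2 to $\min\{-\langle\xi_t,\bar v_t\rangle,c\}$, with the same $\nu_t$ and $y$ as before. By Markov's inequality, the truncation changes some term with probability at most $n^{1-q\gamma}=o(1)$. By (9), $cs/6\le\alpha V$ for large $n$. The total failure probability is $(1-\alpha)\delta+o(1)$, which is at most $\delta$ for large $n$.

The instances in Theorem 5.5 remain admissible, so (1) follows. □

*Proof of Theorem 7.2.* Fix $0<b<\sqrt\ell$ and take $T$ large. Put $\beta=\sigma b/\sqrt T$ and $G'=\sqrt{G^2-\beta^2}$. Let $N\in\{T+1,T+2\}$ be even, and set

$$u'=\sqrt{2/N}\sum_{i\le N/2}u_i,\qquad u''=\sqrt{2/N}\sum_{i>N/2}u_i .$$

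In (7) take $G_0=G$, $p_i=G'u_i+\beta u''$ for $i\le N/2$, and $p_i=G'u_i$ for $i>N/2$. Put

$$k=\frac{\beta\sqrt{N/2}}{G'},\qquad D_2=\frac D{\sqrt{1+(1-k)^2}},\qquad r=G'D_2\sqrt{2/N}.$$

The point $x^*=-D_2((1-k)u'+u'')$ has norm $D$ and satisfies $\langle p_i,x^*\rangle=-r$ for every $i$. So it minimizes $h$. The initial point is $0$.

At each call the oracle tosses an independent coin with success probability $\pi=b^2/T$. If the label is a linear piece $i\le N/2$, it returns $G'u_i+(\beta/\pi)u''$ on success and $G'u_i$ otherwise. For all other labels it returns the selected subgradient exactly. This oracle is unbiased, and its variance is at most $\beta^2/\pi=\sigma^2$.

With probability $(1-\pi)^T\to e^{-b^2}>\delta$, no coin succeeds. This event is independent of the $u_i$ and of the algorithm's randomness. On it, every answer can be computed from the label oracle. By Lemma A.3, for large $T$ the error is at least $r-(N+1)\tau$ with probability greater than $\delta$. By averaging, the same holds for some fixed instance.

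As $T\to\infty$, we have $(N+1)\tau=\mathcal O(1/T)$ and $k\to k_0=\sigma b/(\sqrt2G)<1$. Therefore

$$\frac{Tr^2}{D^2}\to\frac{G^2}{1-k_0+k_0^2/2}\ \ge\ G^2(1+k_0)=G^2+\frac{G\sigma b}{\sqrt2}.$$

Let $b\uparrow\sqrt\ell$. □
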